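# How Large a Crowd Makes Privacy Free in Community Sensing?

Claude

*Autonomous unpublished manuscript*

## Abstract

In community sensing, a user can protect her location by hiding it among $m$ candidates until she is paid. Singla and Krause (2013) observed experimentally that adaptive recruitment recovers part of the coverage lost in this way. Can it recover all of it? How many users does this take, and how should they choose their decoys?

For uniformly located users and large $m$, we determine the exact tradeoff between population, budget and coverage, over all obfuscation schemes and recruitment policies. With a budget of one recruit per location, the loss from privacy vanishes precisely when there are at least $e^{(1-o(1))m}$ users per location. With $e^{o(m)}$ users per location, adaptivity gains nothing. The whole tradeoff is attained by a posted-price mechanism, SeqSweep, when decoys are drawn from a sliding window. Our upper bound holds for every finite weighted coverage instance with independent profiles. It replaces the worst-case adaptivity gap $e/(e-1)$ by a bound that tends to $1$ under strong obfuscation, provided the average recruit is useful.

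## 1 Introduction

Community sensing maps a phenomenon such as air quality using sensors owned by the public, who may not want to say where they are. Singla and Krause (2013) proposed a protocol for this situation. Each user publishes an obfuscated report, for example $m$ candidate locations of which one is real. The system recruits users one at a time under a budget, and learns a user's location after agreeing to pay her. Their experiments measure a loss from privacy and a gain from adaptivity, and find that the second offsets part of the first. We ask how far this compensation can go.

**The loss from privacy** appears in the simplest example. Suppose there are $n$ locations, many users at each, and a budget for $n$ recruits. A system that knows the locations covers all of them. If $m$ is large, any $n$ users chosen in advance cover at most about 63%, because their locations collide.

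**The gain from adaptivity** comes from choosing users whose candidates are mostly still uncovered. Such users are rare, so the gain should depend on the size of the population. The standard guarantees do not capture this dependence.

### 1.1 Overview of our approach

Choosing $k$ of $N$ users conveys about $\ln(N/k)$ nats per recruit, spread over her $m$ candidates. We compute how much information is needed to cover a location more often than blind recruitment would. We then design a scheme that needs no more than this. Our contributions are:

- An inequality that limits every adaptive policy on every weighted coverage instance (Theorem 1).
- A polynomial-time non-adaptive policy with ratio $1-O(\sqrt{\ln(eN/k)/m})$ against the optimal *adaptive* policy, up to the value of one user. This holds when an average recruit contributes a constant fraction of the largest possible contribution, and the order is tight (Theorem 2).
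- The exact limit of achievable coverage, including the threshold $e^m$, and a truthful mechanism that attains it (Theorems 3 and 4).

### 1.2 Related Work

Asadpour and Nazerzadeh (2016) show that the adaptivity gap of stochastic monotone submodular maximization over a matroid is $e/(e-1)$. This is tight for coverage, even when all coverage probabilities are small. For prefix-closed constraints the gap is $2$ (Bradac, Singla, and Zuzic 2019). Under a cardinality constraint, the polynomial-time guarantee against the adaptive optimum is $1-1/e$ (Golovin and Krause 2011), and improving it in general is NP-hard (Feige 1998). Hellerstein, Kletenik, and Lin (2015) compare adaptive policies with full information, and obtain the ratio $1-e^{-1/m}$ for $m$ equally likely states. None of these bounds involves the population size. Anari, Goel, and Nikzad (2014) and Jalaly and Tardos (2018) reduce the separate loss caused by truthfulness.

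Decoy locations were proposed by Kido, Yanagisawa, and Satoh (2005). The closest work we know on designing obfuscation is by Wang et al. (2018). They optimize it for a target set fixed in advance, and note that more useful reports are rarer and so require more users. Our target is the uncovered set, which is unknown when reports are made.

We borrow several ideas. Bounding selection bias by entropy is in the spirit of Russo and Zou (2016). Tracking accumulated success probability as a load follows Mehta and Panigrahi (2012). Sliding windows and a moving front come from spatial coupling in coding (Kudekar, Richardson, and Urbanke 2011) and hashing (Walzer 2021). Theorem 2 uses the concave relaxation of Dughmi, Roughgarden, and Yan (2011) and the rounding of Ageev and Sviridenko (2004).

## 2 Problem Statement

**Sensing utility.** There is a set $V$ of $n$ locations with weights $d_v\ge0$. Covering $A\subseteq V$ has utility $f(A)=\sum_{v\in A}d_v$.

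**Privacy profiles.** There are $N$ users. Given the reports, user $w$ covers a random set $Y_w\subseteq V$ with $f(Y_w)\le f_{\max}$. These sets are independent across users, and their distributions are known. Let $p_w(v)=P(v\in Y_w)$. For $m\ge2$, the population is *$m$-obfuscated* if $p_w(v)\le1/m$ for all $w$ and $v$.

**Policies.** A possibly randomized policy recruits users one at a time, and sees $Y_w$ after recruiting $w$. Write
$$x_w=P(w\text{ is recruited}),\qquad \lambda_v=\sum_w x_wp_w(v),\qquad q_v=P(v\text{ is covered}).$$

**The uniform model.** For the exact tradeoff, all weights are $1$. Each user is at an independent uniform location and covers only that location. A *scheme* is a randomized map from locations to reports, which users apply honestly and independently. Every posterior probability must be at most $1/m$. In a *decoy scheme*, each posterior is uniform on $m$ candidates. At most $k\le N$ users may be recruited. We study the limit
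$$m\to\infty,\qquad \frac mn\to0,\qquad \frac kn\to\lambda\in(0,\infty),\qquad \frac{\ln(N/n)}m\to\kappa\in[0,\infty).\tag{1}$$
*Coverage* means the expected fraction of locations covered. For $\kappa>0$, almost every location is occupied, so the optimal coverage without obfuscation tends to $\min(1,\lambda)$.

## 3 Existing Approaches

Three natural approaches fall short in the uniform model.

### 3.1 Non-adaptive recruitment

For $p\le1/m\le1/2$ we have $1-p\ge e^{-(1+1/m)p}$. By Jensen's inequality, any $k$ users chosen from the reports alone leave an expected fraction of at least $e^{-(1+1/m)k/n}$ uncovered. The best limiting coverage is therefore $1-e^{-\lambda}$, which is also achieved by ignoring the reports.

### 3.2 Regions and global decoys

A user might report a region, such as a city or a disc, as in the experiments of Singla and Krause. She might instead draw her decoys from the whole map.

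**Proposition 1.** *In the limit (1), the following hold for every adaptive policy.*

*(a) A decoy scheme with at most $ne^{o(m)}$ distinct candidate sets gives coverage at most $1-e^{-\lambda}+o(1)$.*

*(b) If candidate sets are uniform $m$-subsets of $V$ and $\lambda=1$, coverage is at most $1-e^{-2\kappa-2}/16+o(1)$.*

Regions offer too few distinct choices. Global decoys fail near the end of recruitment, when almost no user has many uncovered candidates.

## 4 Our main mechanism: SeqSweep

Arrange $V$ on a cycle in any order. In the *window scheme* of length $h$, a user chooses uniformly among the arcs of $h$ consecutive locations that contain her own. She draws $m-1$ distinct decoys uniformly from the rest of the arc, and reports the arc and her $m$ candidates. Equivalently, the arc is uniform, the candidates are a uniform $m$-subset of it, and her location is uniform among them.

The extremes $h=m$ and $h=n$ fall under Proposition 1. We use any $h$ with $m=o(h)$ and $h=o(n)$.

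### 4.1 Allocation policy of SeqSweep

The policy moves a front around the cycle. Each recruit has some candidates in fresh territory and some in nearly finished territory, so easy and hard choices are averaged within every user.

The parameters are an integer $r\ge1$ and $\gamma\in(0,1)$. Put
$$y(\ell)=\frac{1-e^{-\gamma\ell}}\gamma,\qquad y_i=y(i\lambda/r),\qquad g_i=\frac{r(y_i-y_{i-1})}\lambda\in(0,1),$$
where we require $y(\lambda)<1$. For $i=1,\dots,r$, choose nonnegative integers $a_i$ and $a_i'$ within $1$ of $g_im/r$ and $(1-g_i)m/r$, with $\sum_i(a_i+a'_i)=m$. Let
$$b=\lfloor h/(r+1)\rfloor,\qquad R=\lfloor n/b\rfloor,\qquad K=\lfloor kb/n\rfloor.$$

**Policy 1 (SeqSweep).** Form consecutive blocks $V_1,\dots,V_R$ of $b$ locations, and mark all locations *open*. In phase $j=1,\dots,R-r$, call $V_{j+r+1-i}$ the *stage-$i$ block*, for $i=1,\dots,r$. Go through the users whose arc starts in $V_j$, in a fixed order, until $K$ are recruited or none remain. For each user:

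1. Let $O_i$ be the first $\lceil(1-y_i)b\rceil$ open locations of the stage-$i$ block.
2. Skip her unless, for every $i$, she has exactly $a_i$ candidates in $O_i$ and $a_i'$ in the rest of that block.
3. Otherwise recruit her and observe her location $v$. If $v\in O_i$ and this phase has closed fewer than $\lfloor(y_i-y_{i-1})b\rfloor$ locations of that block, *close* $v$.

A block passes through its stages in increasing order. During stage $i$ it therefore has at most $y_ib$ closed locations, and $O_i$ exists. At most $RK\le k$ users are recruited, and every closed location is covered.

### 4.2 Payments of SeqSweep

When costs are private and at least $c_{\min}>0$, fix $\delta>0$. Offer $(1+\delta)c_{\min}$ to each user who passes step 2, recruit her if she accepts, and stop each phase after $\lfloor K/(1+\delta)\rfloor$ recruits. Each user receives at most one offer, which does not depend on her bid. The mechanism is thus truthful and individually rational, and it never spends more than $kc_{\min}$.

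### 4.3 Analysis of SeqSweep

We first limit all policies, and then show that SeqSweep meets the limit. Full proofs are in the appendices. For $\lambda\ge0$ and $q\in[0,1]$, define
$$I_\gamma(\lambda,q)=\int_0^q\ln\frac{1-\gamma y}{1-y}\,dy+(\lambda-q)\ln\gamma,\qquad I(\lambda,q)=\sup_{0<\gamma\le1}I_\gamma(\lambda,q).$$
This is the information needed to cover a location with probability $q$ using $\lambda$ visits in expectation.

**Theorem 1.** *In an $m$-obfuscated population, every policy that recruits at most $k\le N$ users in expectation satisfies*
$$\sum_v d_vI(\lambda_v,q_v)\le\frac{f_{\max}}m\sum_wx_w\Big(2+\ln\frac1{x_w}\Big)\le\frac{kf_{\max}}m\Big(2+\ln\frac Nk\Big).$$

We give each user a score that is large when her candidates have remained uncovered for surprisingly long. Its exponential is a supermartingale under every policy. A user recruited with probability $x_w$ can therefore have an average score of at most $\ln(1/x_w)$ when recruited.

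**Theorem 2.** *Consider an $m$-obfuscated population with known positive costs and budget $B$. Suppose the optimal adaptive policy has expected utility $\mathrm{OPT}>0$ and recruits at most $k\le N$ users in expectation. Let*
$$\eta=\frac{kf_{\max}}{\mathrm{OPT}}\cdot\frac{2+\ln(N/k)}m.$$
*Then some fixed set of cost at most $B$ has expected utility at least $(1-\sqrt{2\eta})\,\mathrm{OPT}-f_{\max}$. It can be found in polynomial time, up to any fixed additive error. The order $\sqrt\eta$ cannot be improved.*

The reason is that $I$ grows at least quadratically once $q$ exceeds $1-e^{-\lambda}$. When $\eta$ and $f_{\max}/\mathrm{OPT}$ are small, a mechanism's guarantee against the best fixed set thus carries over almost unchanged to the adaptive optimum.

**Theorem 3.** *In the limit (1), the best coverage over all schemes and policies tends to*
$$C(\lambda,\kappa)=\max\{q\in[0,1]:I(\lambda,q)\le\kappa\lambda\}.$$
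*For $\kappa>0$, SeqSweep with suitable constants $\gamma,r$ comes arbitrarily close to this value, under any window scheme with $m=o(h)$ and $h=o(n)$. For $\lambda\le1$, we have $C(\lambda,\kappa)=\lambda$ if and only if*
$$\kappa\ge1+\frac{(1-\lambda)\ln(1-\lambda)}\lambda,$$
*where $0\ln0=0$. In particular, for $\lambda=1$ the loss from privacy vanishes if and only if $\kappa\ge1$.*

The constant has a simple explanation. When no recruit is wasted, the uncovered density across the front runs linearly from $0$ to $1$. A user with $m$ evenly spread candidates finds them all uncovered with probability about $m!/m^m\approx e^{-m}$. Theorem 1 shows that no other arrangement does better.

**Theorem 4.** *Suppose private costs are i.i.d., independent of locations and reports, and the minimum of their support is $c_{\min}>0$. Let $B=kc_{\min}$ and $\kappa>0$. Then the best coverage of truthful, individually rational and budget feasible mechanisms also tends to $C(\lambda,\kappa)$.*

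A price slightly above $c_{\min}$ retains a constant fraction of the population, which leaves $\kappa$ unchanged.

## 5 Numerical Evaluation

Table 1 evaluates the limiting formula using (4) below. These values are not simulation results.

| Recruits per location, $\lambda$ | 1 | 1 | 1 | 1 | 1 | 2 |
|---|---|---|---|---|---|---|
| Coverage | $1-1/e$ | 0.7 | 0.8 | 0.9 | 1 | 1 |
| Required exponent, $\kappa$ | 0 | 0.024 | 0.153 | 0.423 | 1 | 0.090 |

*Table 1: Each coverage level requires about $e^{\kappa m}$ users per location.*

The first gains from adaptivity are cheap, and the last are expensive. Budget also substitutes well for population. Doubling it reduces the exponent for full coverage elevenfold, whereas no constant $\lambda$ gives full coverage without adaptivity.

## 6 Conclusions and Future Work

Adaptive recruitment can offset obfuscation among roughly $\ln(N/n)$ candidates. The choice of decoys matters: schemes with the same posterior uncertainty can yield 63% or 100% coverage from the same population and budget.

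Theorems 1 and 2 hold for all finite weighted coverage instances, but the matching construction is asymptotic and uses the uniform model. The exact tradeoff for fixed $m$ remains open. General submodular utilities would need a different measure of obfuscation, since $m$ distinct candidates may be equivalent for the utility.

## References

- Ageev, A., and Sviridenko, M. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8(3).
- Anari, N.; Goel, G.; and Nikzad, A. 2014. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. *FOCS*.
- Asadpour, A., and Nazerzadeh, H. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8).
- Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*.
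- Dughmi, S.; Roughgarden, T.; and Yan, Q. 2011. From convex optimization to randomized mechanisms. *STOC*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM* 45(4).
- Golovin, D., and Krause, A. 2011. Adaptive submodularity. *JAIR* 42.
- Hellerstein, L.; Kletenik, D.; and Lin, P. 2015. Discrete stochastic submodular maximization: Adaptive vs. non-adaptive vs. offline. arXiv:1504.02146.
- Jalaly, P., and Tardos, É. 2018. Simple and efficient budget feasible mechanisms for monotone submodular valuations. arXiv:1703.10681.
- Kido, H.; Yanagisawa, Y.; and Satoh, T. 2005. An anonymous communication technique using dummies for location-based services. *ICPS*.
- Kudekar, S.; Richardson, T.; and Urbanke, R. 2011. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory* 57(2).
- Mehta, A., and Panigrahi, D. 2012. Online matching with stochastic rewards. *FOCS*.
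- Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Singla, A., and Krause, A. 2013. Incentives for privacy tradeoff in community sensing. arXiv:1308.4013.
- Walzer, S. 2021. Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures. *SODA*.
- Wang, L.; Qin, G.; Yang, D.; Han, X.; and Ma, X. 2018. Geographic differential privacy for mobile crowd coverage maximization. *AAAI*.

## A Proof of Theorem 1

Scale the weights so that $f_{\max}=1$. Let $w_1,w_2,\dots$ be the recruits, padded to $N$ steps with dummies who cover nothing. Let $\mathcal F_t$ be generated by the policy's coins and the first $t$ observations. Then $w_t$ is $\mathcal F_{t-1}$-measurable, and given $\mathcal F_{t-1}$ her set has its original distribution.

Let $U_t$ be the uncovered set after $t$ steps, and let $L_t(v)=\sum_{j\le t}p_{w_j}(v)$. Fix any numbers $\gamma_v\in(0,1]$ and put
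$$s_v(\ell)=\ln\big(1+(1/\gamma_v-1)e^\ell\big).$$
Then $s_v(0)=-\ln\gamma_v$ and $s_v'=1-e^{-s_v}$. Hence $s_v$ is nondecreasing, convex and $1$-Lipschitz. The score of user $w$ is
$$Z_t^w=m\sum_vd_vp_w(v)\Big(\mathbf 1[v\in U_t]\,s_v(L_t(v))-s_v(0)\Big),$$
so $Z_0^w=0$. Lemma 1 bounds scores from above, and Lemma 2 shows that high coverage requires high scores.

**Lemma 1.** *For every $w$, the process $\exp(Z^w_t)$ is a supermartingale.*

**Proof.** Condition on $\mathcal F_{t-1}$. Write $U=U_{t-1}$, $Y=Y_{w_t}$, $\sigma_v=s_v(L_t(v))$ and $\alpha_v=md_vp_w(v)\le d_v$. Only $Y$ is random, and
$$Z_t^w-Z_{t-1}^w=A-\sum_{v\in U\cap Y}\alpha_v\sigma_v,\qquad A=\sum_{v\in U}\alpha_v\big(\sigma_v-s_v(L_{t-1}(v))\big).$$
Since $\sum_{v\in U\cap Y}\alpha_v\le f(Y)\le1$, convexity of the exponential gives
$$\exp\Big(-\sum_{v\in U\cap Y}\alpha_v\sigma_v\Big)\le1-\sum_{v\in U\cap Y}\alpha_v(1-e^{-\sigma_v}).$$
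The right side has expectation
$$1-\sum_{v\in U}\alpha_vp_{w_t}(v)\,s_v'(L_t(v))\le1-A\le e^{-A},$$
where the first inequality uses convexity of $s_v$. ∎

**Lemma 2.** *Let $T_v$ be the step at which $v$ is first covered, or $\infty$ if it never is. Then*
$$E\big[s_v(L_{T_v-1}(v));\,T_v<\infty\big]\ge\int_0^{q_v}s_v(-\ln(1-y))\,dy-\frac{2q_v}m.$$

**Proof.** Drop the index $v$. Write $p_t=p_{w_t}(v)$ and $\Lambda_t=-\sum_{j\le t}\ln(1-p_j)$. The process $\mathbf 1[T>t]e^{\Lambda_t}$ is a martingale with mean $1$.

For $\ell\ge0$, let $\tau$ be the last $t\le N$ with $\Lambda_t\le\ell$. This is a stopping time because $\Lambda_{t+1}$ is $\mathcal F_t$-measurable. Optional stopping gives $1\le e^\ell P(T>\tau)$, so
$$P(T<\infty,\ \Lambda_T\le\ell)\le1-e^{-\ell}.$$
Set $\Lambda_\infty=\infty$. For $y<q$, the $y$-quantile of $\Lambda_T$ is then at least $-\ln(1-y)$. Therefore
$$E[s(\Lambda_T);\,T<\infty]\ge\int_0^qs(-\ln(1-y))\,dy.$$

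For $p\le1/2$ we have $-\ln(1-p)\le p+p^2$. On the event $T<\infty$, this gives
$$0\le\Lambda_T-L_{T-1}\le\frac1m\Big(1+\sum_{j\le T}p_j\Big).$$
Since $E\sum_jp_j\mathbf 1[T\ge j]=q$, we get $E[\Lambda_T-L_{T-1};\,T<\infty]\le2q/m$. The claim follows because $s$ is $1$-Lipschitz. ∎

**Proof of Theorem 1.** Let $\tau_w=t$ if $w_{t+1}=w$, and $\tau_w=N$ if $w$ is never recruited. This is a stopping time, so Lemma 1 gives $E[\exp(Z^w_{\tau_w});\,w\text{ recruited}]\le1$. Jensen's inequality, conditional on recruitment, yields
$$E[Z^w_{\tau_w};\,w\text{ recruited}]\le x_w\ln(1/x_w).$$
Sum over $w$, and use $P(T_v=t\mid\mathcal F_{t-1})=p_{w_t}(v)\mathbf 1[v\in U_{t-1}]$. This gives
$$m\sum_vd_v\Big(E\big[s_v(L_{T_v-1}(v));\,T_v<\infty\big]+\lambda_v\ln\gamma_v\Big)\le\sum_wx_w\ln\frac1{x_w}.\tag{2}$$
We have $s_v(-\ln(1-y))=\ln\frac{1-\gamma_vy}{1-y}-\ln\gamma_v$. By Lemma 2, the bracket in (2) is at least $I_{\gamma_v}(\lambda_v,q_v)-2q_v/m$. Also $\sum_vd_vq_v\le\sum_wx_w$, because each recruit contributes at most $1$. Taking the supremum over each $\gamma_v$ proves the first inequality.

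For the second, let $k'=\sum_wx_w\le k$. Concavity gives $\sum_wx_w\ln(1/x_w)\le k'\ln(N/k')$, and $t(2+\ln(N/t))$ increases on $(0,N]$. ∎

## B Proof of Theorem 2

We need two facts about $I$. Let $D(g\|z)=g\ln\frac gz+(1-g)\ln\frac{1-g}{1-z}$.

**Lemma 3.** *Each $I_\gamma$ is continuous, convex in $q$, and affine and nonincreasing in $\lambda$. We have $I=0$ for $q\le1-e^{-\lambda}$, $I=\infty$ for $q>\lambda$, and*
$$I(q,q)=q+(1-q)\ln(1-q).\tag{3}$$
*If $1-e^{-\lambda}<q<\lambda$, there is a unique $\gamma\in(0,1)$ for which $y(\ell)=(1-e^{-\gamma\ell})/\gamma$ satisfies $y(\lambda)=q$. For this $\gamma$,*
$$I(\lambda,q)=\lambda e^{-\gamma\lambda}+(1-q)\ln(1-q)+(\lambda-q)\ln\gamma=\int_0^\lambda D\big(y'(\ell)\,\|\,1-y(\ell)\big)\,d\ell.\tag{4}$$

**Proof.** The integrand defining $I_\gamma$ is nonnegative, nondecreasing and integrable, which gives the first sentence. Moreover $I_1=0$, and
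$$\frac{\partial I_\gamma}{\partial\gamma}=\frac1\gamma\Big(\lambda-\int_0^q\frac{dy}{1-\gamma y}\Big).$$
For $q>0$, the last integral increases strictly from $q$ to $-\ln(1-q)$ as $\gamma$ goes from $0$ to $1$. So the supremum is at $\gamma=1$ if $q\le1-e^{-\lambda}$, and is approached as $\gamma\to0$ if $q\ge\lambda$. Otherwise it is at the unique zero of the derivative, where $y(\lambda)=q$. Direct integration gives (3) and the first equality in (4).

Finally, $y'=1-\gamma y$, so
$$D(y'\|1-y)=y'\ln\frac{1-\gamma y}{1-y}+(1-y')\ln\gamma.$$
This integrates to $I_\gamma(\lambda,q)$. ∎

**Lemma 4.** *If $G=q-(1-e^{-\lambda})>0$, then $I(\lambda,q)\ge G^2/(2q)$.*

**Proof.** Let $z_0=e^{-\lambda}$, $t=G/q$, $\beta=tz_0$ and $\gamma=1/(1+\beta)$. Then
$$I_\gamma(\lambda,q)=\int_{1-q}^1\ln(1+\beta/z)\,dz-\lambda\ln(1+\beta).$$
On $[1-q,z_0]$, the integrand is at least $t-t^2/2$. On $[z_0,1]$, it is at least $\beta/z-\beta^2/(2z^2)$, whose integral is $\beta\lambda-t^2z_0(1-z_0)/2$. Using $\ln(1+\beta)\le\beta$ and $G+1-z_0=q$, we obtain $I_\gamma\ge tG-t^2q/2=G^2/(2q)$. ∎

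**Proof of Theorem 2.** Consider the concave function
$$\Phi(x)=\sum_vd_v\Big(1-e^{-\sum_wx_wp_w(v)}\Big)$$
on $\{x\in[0,1]^N:\sum_wc_wx_w\le B\}$, where $c_w$ is the cost of $w$. The recruitment probabilities $x^*$ of the optimal policy are feasible. Lemma 4, Cauchy–Schwarz and Theorem 1 give
$$\mathrm{OPT}-\Phi(x^*)\le\sum_vd_v\sqrt{2q_vI(\lambda_v,q_v)}\le\sqrt{2\eta}\;\mathrm{OPT}.$$

Maximize $\Phi$ by convex programming. The function $F(x)=\sum_vd_v\big(1-\prod_w(1-x_wp_w(v))\big)$ is at least $\Phi(x)$, and equals the expected utility at integral points. It is convex along any line that raises one coordinate and lowers another. While two coordinates are fractional, move along such a line at constant cost to the better endpoint. At most one fractional coordinate remains, and dropping it loses at most $f_{\max}$.

For tightness we use Theorem 3, whose proof does not use Theorem 2. Take $\lambda=1$, $0<\kappa\le1$ and $\gamma=1-\sqrt\kappa/2$. Then $q=\int_0^1e^{-\gamma\ell}d\ell$ satisfies
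$$1-1/e+(1-\gamma)(1-2/e)\le q\le0.8.$$
The bound $D(g\|z)\le(g-z)^2/(z(1-z))$ and (4) give $I(1,q)\le(1-\gamma)^2q/(1-q)\le\kappa$. Hence $C(1,\kappa)\ge1-1/e+\sqrt\kappa/8$. Some realizations of the reports attain this coverage up to $o(1)$, and they have $\eta=O(\kappa)$. By Section 3.1, fixed sets cover at most $1-1/e+o(1)$, a relative loss of $\Omega(\sqrt\eta)$. ∎

## C Proofs of Theorems 3 and 4

**Lemma 5.** *In the limit (1), every scheme and policy has coverage at most $C(\lambda,\kappa)+o(1)$.*

**Proof.** Given the reports, the population is $m$-obfuscated, $f_{\max}=1$ and $\sum_v\lambda_v\le k$. Let $\bar q$ be the coverage and fix $\gamma$. Apply Theorem 1, and then Jensen's inequality over locations and reports:
$$I_\gamma(k/n,\bar q)\le\frac kn\cdot\frac{2+\ln(N/k)}m=\kappa\lambda+o(1).$$
Every limit point $q$ of $\bar q$ thus satisfies $I_\gamma(\lambda,q)\le\kappa\lambda$ for all $\gamma$. These conditions define a closed set whose maximum is $C(\lambda,\kappa)$. ∎

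**Lemma 6.** *Let $1-e^{-\lambda}<q<\min(1,\lambda)$ and $I(\lambda,q)<\kappa\lambda$. With $\gamma$ as in Lemma 3 and a sufficiently large constant $r$, SeqSweep has coverage at least $q-o(1)$.*

**Proof.** First fix any $r$, and condition on the arcs of all users. An arc starting in $V_j$ contains $V_{j+1},\dots,V_{j+r}$, since $h\ge(r+1)b$. Each user is examined at most once, and her candidates are a uniform subset of her arc, independent of the past. With $o_i=\lceil(1-y_i)b\rceil$, she passes step 2 with probability
$$\pi=\binom hm^{-1}\prod_{i=1}^r\binom{o_i}{a_i}\binom{b-o_i}{a_i'}.$$
Here $o_i/h\to(1-y_i)/(r+1)$ and $(b-o_i)/h\to y_i/(r+1)$, and both limits are positive. For $A=\Theta(h)$ and $a\le m=o(h)$, we have $\binom Aa=e^{o(m)}A^a/a!$. Stirling's formula therefore gives $\pi=e^{-\kappa_rm+o(m)}$, where
$$\kappa_r=\ln(1+1/r)+\frac1r\sum_{i=1}^rD(g_i\|1-y_i).$$
Since $\gamma y_{i-1}\le1-g_i\le\gamma y_i$ and $y_i\le q<1$, the summands are bounded uniformly in $i$ and $r$. By dominated convergence and (4), $\kappa_r\to I(\lambda,q)/\lambda<\kappa$. Fix $r$ with $\kappa_r<\kappa$.

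Now consider one phase, and imagine its list extended by infinitely many independent users of the same kind. Finding $K$ recruits takes $K/\pi=be^{\kappa_rm+o(m)}$ examinations in expectation. Over the random arcs, the length of the real list is binomial with mean $Nb/n=be^{\kappa m+o(m)}$. It is at least half this mean with probability $1-o(1)$. By Markov's inequality, the extension is needed with probability $o(1)$, uniformly over phases.

In the extended phase, each recruit lands in the current $O_i$ with conditional probability $a_i/m$. The number $X_i$ of such recruits is therefore binomial, with mean $Ka_i/m=(y_i-y_{i-1})b+o(b)$ and variance $O(b)$. The phase closes
$$\sum_i\min\big(X_i,\lfloor(y_i-y_{i-1})b\rfloor\big)$$
locations. This number is at most $b$ and has expectation $qb-o(b)$. The real phase thus also closes at least $qb-o(b)$ locations in expectation.

There are $R-r$ phases, and $(R-r)b/n\to1$ because $h=o(n)$. No location is closed twice, so the coverage is at least $q-o(1)$. ∎

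**Proof of Theorem 3.** Write $C=C(\lambda,\kappa)$. Lemma 5 gives the upper bound. If $\kappa=0$, then $C=1-e^{-\lambda}$ by Lemmas 3 and 4, and ignoring the reports attains it.

Let $\kappa>0$. The function $I(\lambda,\cdot)$ is convex, finite on $[0,\min(1,\lambda)]$, and zero on $[0,1-e^{-\lambda}]$. Hence $1-e^{-\lambda}<C\le\min(1,\lambda)$. Every $q\in(1-e^{-\lambda},C)$ satisfies
$$I(\lambda,q)\le(q/C)\,I(\lambda,C)<\kappa\lambda,$$
so Lemma 6 applies. The threshold follows from (3). ∎

**Proof of Theorem 4.** An individually rational and budget feasible mechanism recruits at most $k$ users. Truthful bids are independent of locations and reports, so they act as the policy's coins and Lemma 5 applies.

For the mechanism of Section 4.2, the proof of Lemma 6 changes in two places. The probability $\pi$ is multiplied by the positive constant $P(c_w\le(1+\delta)c_{\min})$, which does not affect its exponent. The means of the $X_i$ are divided by $1+\delta$. The coverage is thus at least $q/(1+\delta)-o(1)$. Let $\delta\to0$ and $q\to C$. ∎

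## D Proof of Proposition 1

**(a)** Let there be $M\le ne^{o(m)}$ candidate sets, and condition on the reports. Users with the same set are interchangeable, so we may assume the policy takes them in a fixed order. Modify it to simulate, with its own coins, every user beyond the first $m^2$ with that set.

A location can be lost only if it belongs to a candidate set whose first $m^2$ users all miss it. The expected loss is at most $Mm(1-1/m)^{m^2}\le Mme^{-m}=o(n)$. The modified policy draws on at most $m^2M\le ne^{o(m)}$ users, and we pad this population to size $k$ if needed. The argument of Lemma 5 with $\kappa=0$ bounds its coverage by $1-e^{-\lambda}+o(1)$.

**(b)** Put $u=e^{-2\kappa-2}/4$ and $J=\lceil un/2\rceil$. Call a user *heavy* for a set $U$ if at least half her candidates lie in $U$. For fixed $U$ with $|U|\le un$, this has probability at most $2^mu^{m/2}=e^{-(\kappa+1)m}$. The probability of at least $J$ heavy users is at most
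$$\big(eNe^{-(\kappa+1)m}/J\big)^J=e^{-(1-o(1))mJ}=o(2^{-n}).$$
So, with probability $1-o(1)$ over the reports, every such $U$ has fewer than $J$ heavy users.

Fix such reports, and consider the first time the uncovered set $U$ has size at most $un$. If this never happens, fewer than $(1-u)n$ locations are covered. Otherwise at most $(1-u)n+1$ are covered at that time, and at most $un+o(n)$ recruits remain. Fewer than $J$ of them are heavy for $U$, and each of the others covers a new location with probability below $1/2$. They add at most $(un+J)/2+o(n)=3un/4+o(n)$ locations in expectation. The coverage is therefore at most $1-u/4+o(1)$. ∎
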